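# Minimax Matrix Completion With Many Covariates and Covariate-Dependent Missingness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study an $n_1\times n_2$ matrix that is the sum of a linear effect of $m$ row covariates and a matrix of rank $r$. Its noisy entries are observed with unknown probabilities that follow a logistic model in the covariates and are at least $\theta_L$. The error bound of Mao, Chen, and Wong (2019) for this problem does not tend to zero for square matrices. We give a polynomial-time estimator with mean squared error of order $r/\{(n_1\wedge n_2)\theta_L\}+m/(n_1\theta_L)$ for the matrix and $m/(n_1\theta_L)$ for the covariate effect. The bounds hold for every design, allow $m$ and $r$ to grow, and are minimax up to absolute constants. They follow from an oracle inequality that also covers column covariates, misspecification, and very small observation probabilities. We also prove that the rate for the covariate effect cannot in general be attained without a model for the missingness.

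**KEYWORDS** Inverse probability weighting; Low-rank estimation; Minimax rate; Missing at random; Oracle inequality

## 1. Introduction

Matrix completion is often applied to data whose rows or columns have recorded attributes. Such covariates explain part of the matrix, and they also influence which entries are seen. Mao, Chen, and Wong (2019), hereafter MCW, treated both roles. They wrote the target as $A_0=X\beta_0+B_0$, with $B_0$ of rank $r$ and orthogonal to the $n_1\times m$ covariate matrix $X$, and weighted the observations by estimated inverse probabilities.

The main theorem of MCW takes $m$ fixed and $X$ bounded and well conditioned. Under uniform sampling it is minimax up to a logarithm. Under their column-specific logistic model it gives a mean squared error (MSE) of order $r(n_2/n_1)^{1/2}$, multiplied by logarithms and by a factor depending on the smallest probability $\theta_L$. They attribute this slow rate to accumulated error in the estimated probabilities. They also leave open whether their root-$n_1$ rate for each column of $\beta_0$ extends to the whole coefficient matrix.

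Other work treats parts of the problem. Without covariates, the bounds of Klopp (2014, 2015) are of optimal or nearly optimal order when all observation probabilities are comparable. Mao, Wong, and Chen (2021) and Chen et al. (2026) use low-rank models for the probabilities, and the latter discuss the dependence of existing bounds on the ratio of the largest probability to the smallest. Wang et al. (2021) avoid this ratio, at a slower square-root rate.

With covariates, Jin, Ma, and Jiang (2022) study sparse effects under informative missingness. Ma et al. (2025) develop asymptotic inference for iterative least squares in a model close to that of MCW, under factor-model regularity conditions. Agarwal, Choi, and Yuan (2026) allow row and column covariates with well-conditioned bases and uniform or row-specific probabilities. Fouda, Labbe, and Oualkacha (2026) also allow both kinds of covariates, with bounds that involve the ratio of the extreme probabilities. To our knowledge, the minimax rates in the model of MCW have not been determined.

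This article determines them. For bounded matrices and noise with a bounded fourth moment, they are

$$
\frac{r}{(n_1\wedge n_2)\theta_L}+\frac{m}{n_1\theta_L}\quad\text{for }A_0,\qquad\qquad \frac{m}{n_1\theta_L}\quad\text{for }X\beta_0,
$$

each truncated at a constant. One polynomial-time procedure attains both, with no logarithmic factor, no ratio of probabilities, and no condition on $X$. Thus not knowing the logistic coefficients costs only a constant factor.

The second rate holds whatever the rank of $B_0$, even when $B_0$ cannot be estimated consistently. We show that if the probabilities are only known to be at least $\theta_L$, every estimator of $X\beta_0$ has worst-case error of order at least $\min\{1,r/(n_2\theta_L)\}$. A model for the missingness is therefore necessary for the faster rate.

Sections 2 and 3 describe the model and the estimator. Section 4 gives upper bounds, Section 5 gives lower bounds, and Section 6 concludes. All proofs are in the supplementary material that follows.

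## 2. Proposed Model

Let $Y_{ij}=A_{0,ij}+\epsilon_{ij}$ for $i\le n_1$ and $j\le n_2$. We observe indicators $\omega_{ij}\sim\mathrm{Bernoulli}(\theta_{ij})$, and we observe $Y_{ij}$ when $\omega_{ij}=1$. The matrix $A_0$ and the covariates are nonrandom.

The covariates determine two known linear subspaces of $\mathbb R^{n_1\times n_2}$. The first, $\mathcal M$, has dimension $D_1$ and contains the possible covariate effects. With $\mathcal P$ the orthogonal projection onto $\mathcal M$, write

$$
A_0=G_0+B_0,\qquad G_0=\mathcal PA_0,\qquad B_0\in\mathcal M^\perp .
$$

The second, $\mathcal L$, has dimension $D_2$ and contains the constant matrices. It is a working model for the logits of the $\theta_{ij}$. Let $g(h)=e^h/(1+e^h)$. For chosen $0<\theta_L<\theta_U<1$, put

$$
\mathcal H=\{H\in\mathcal L:\ \theta_L\le g(H_{ij})\le\theta_U\text{ for all }i,j\}.
$$

We call the working model *correct* if $\theta_{ij}\equiv g(H_{ij})$ for some $H\in\mathcal H$.

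The *row model* is that of MCW:

$$
\mathcal M=\{X\beta:\beta\in\mathbb R^{m\times n_2}\},\qquad \mathcal L=\{(\mathbf 1,X)\gamma:\gamma\in\mathbb R^{(m+1)\times n_2}\},\qquad m\ge1.
$$

Here $G_0=P_XA_0=X\beta_0$, where $P_X$ projects onto the column space of $X$, and $D_1\vee D_2\le 2mn_2$.

The *two-sided model* adds column covariates $Z\in\mathbb R^{n_2\times m'}$. It takes $\mathcal M=\{X\beta+\Gamma Z^\intercal\}$ and defines $\mathcal L$ in the same way after adding intercepts. Then $B_0=(I-P_X)A_0(I-P_Z)$ and $D_1\vee D_2\le2(mn_2+m'n_1)$.

We write $n=n_1+n_2$, $r_B$ for the rank of $B$, and $d^2(A,A')=\|A-A'\|_F^2/(n_1n_2)$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letters $C$ and $c$ denote positive absolute constants.

## 3. Estimation

### 3.1. Estimation of the Weights

Fix a trimming level $p\in(0,1]$ and define

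$$
\ell(\omega,h)=\omega\log(1+pe^{-h})+p(1-\omega)\log(1+e^h/p).
$$

This is a logistic loss in which unobserved entries have weight $p$. The offset is the one used in case-control studies (Prentice and Pyke 1979).

Assign each index $(i,j)$ to one of two folds $I_1,I_2$ by an independent fair coin. For $k=1,2$, draw $H^{(k)}$ from the density on $\mathcal H$ proportional to

$$
\exp\Big\{-\frac12\sum_{(i,j)\in I_k}\ell(\omega_{ij},H_{ij})\Big\},\tag{1}
$$

with respect to Lebesgue measure on $\mathcal L$. The cross-fitted weights (see Chernozhukov et al. 2018) and weighted responses are

$$
\hat w_{ij}=\frac1{g(H^{(3-k)}_{ij})\vee p}\quad\text{for }(i,j)\in I_k,\qquad\qquad \tilde Y_{ij}=\hat w_{ij}\,\omega_{ij}Y_{ij}.\tag{2}
$$

We sample from (1), instead of maximizing it, because the design is unrestricted. Over all designs, the maximized logistic log-likelihood ratio can exceed the dimension by a logarithmic factor (Chardon, Pathak, and Zhivotovskiy 2026). A draw can be analyzed without that statistic, by the localization method of Catoni (2007) and Audibert and Catoni (2009).

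### 3.2. Estimation of $G_0$ and $B_0$

For $a>0$, let $\mathcal G=\{G\in\mathcal M:\|G\|_\infty\le a\}$ and $\mathcal B=\{B\in\mathcal M^\perp:\|B\|_\infty\le a\}$. Define

$$
\hat G=\operatorname*{arg\,min}_{G\in\mathcal G}\|\tilde Y-G\|_F^2,\qquad
\hat B=\operatorname*{arg\,min}_{B\in\mathcal B}\Big\{\frac12\|\tilde Y-B\|_F^2+\lambda\|B\|_*\Big\},\tag{3}
$$

and set $\hat A=\hat G+\hat B$. The separation into two problems is due to MCW, and the second criterion originates with Koltchinskii, Lounici, and Tsybakov (2011). The entrywise constraints allow entries with badly overestimated weights to enter the error through an $\ell_1$ norm. As a result, the weights need not be uniformly consistent.

### 3.3. Computation

The problems in (3) are a convex quadratic program and a semidefinite program. The density (1) is log-concave, and its support lies between two concentric balls whose radii have ratio $\sqrt{n_1n_2}$. It can therefore be sampled to total variation error $\varepsilon$ in polynomial time (Lovász and Vempala 2007). Under Condition A2 below, $d^2(\hat A,A_0)\le8a^2$, so using two approximate draws changes the risk by at most $16a^2\varepsilon$. In the row model, (1) factors into $n_2$ densities of dimension at most $m+1$.

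## 4. Convergence Rates

We use three conditions.

**A1.** The $\epsilon_{ij}$ are independent, with $\mathsf E\epsilon_{ij}=0$ and $\mathsf E\epsilon_{ij}^4\le\sigma^4$.

**A2.** $\|G_0\|_\infty\le a$ and $\|B_0\|_\infty\le a$.

**A3.** The $\omega_{ij}$ are independent of each other and of the errors, and $0<\theta_{ij}<1$.

Conditions C1, C3, and C4 of MCW imply these, with $a$ of order $\sqrt{\log n}$. Their design condition C2 and their condition C5 on the probabilities are not needed in Theorem 1.

Put $v=2a+\sigma$, so that $\mathsf EY_{ij}^4\le v^4$. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws, and let $\tau(p)$ be the fraction of entries with $\theta_{ij}<p$. Define

$$
K=\min_{H\in\mathcal H}\sum_{i,j}\mathrm{kl}\{\theta_{ij},g(H_{ij})\},\qquad b=1+\log\Big(1+\frac p{\theta_L}\Big)+p\log\frac1{1-\theta_U},
$$

$$
\Delta(p)=\frac{av\{D_2\log(8b)+K\}}{n_1n_2\,p}+a^2\tau(p).
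$$

**Theorem 1.** *Assume A1–A3. There is an absolute constant $C_0$ such that, for every $p\in(0,1]$ and $\lambda\ge C_0v\sqrt{n/p}$,*

$$
\mathsf E\,d^2(\hat G,G_0)\le C\Big\{\frac{v^2D_1}{n_1n_2\,p}+\Delta(p)\Big\},\tag{4}
$$

$$
\mathsf E\,d^2(\hat B,B_0)\le\inf_{B\in\mathcal B}\Big[d^2(B,B_0)+\frac{\min\{4\lambda\|B\|_*,\,16\lambda^2r_B\}}{n_1n_2}\Big]+C\Big\{\frac{v^2n}{n_1n_2\,p}+\Delta(p)\Big\}.\tag{5}
$$

*Moreover, $d^2(\hat A,A_0)=d^2(\hat G,G_0)+d^2(\hat B,B_0)$.*

The approximation error in (5) has leading constant one, and it is measured in the unweighted MSE although the sampling is nonuniform and unknown. Neither bound requires $B_0$ to have low rank or the working model to be correct.

In the rest of this section, $\lambda=C_0v\sqrt{n/p}$ and $r\ge r_{B_0}\vee1$.

**Corollary 1.** *Assume A1–A3 in the row model, with any $X$. Suppose the working model is correct with $\theta_L\le1/2$ and $\theta_U=1-e^{-1/\theta_L}$, and take $p=\theta_L$. Then*

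$$
\mathsf E\,d^2(\hat G,X\beta_0)\le\frac{Cv^2m}{n_1\theta_L},\qquad
\mathsf E\,d^2(\hat A,A_0)\le\frac{Cv^2}{\theta_L}\Big(\frac r{n_1\wedge n_2}+\frac m{n_1}\Big).\tag{6}
$$

*In the two-sided model, the same bounds hold with $m/n_1$ replaced by $m/n_1+m'/n_2$.*

Suppose $n_1=n_2$ and $r,m,\theta_L,v$ are fixed. Then (6) is of order $1/n_1$, whereas the bound in Corollary 2 of MCW does not tend to zero. If the entries grow like $\sqrt{\log n}$, as MCW allow, (6) acquires one factor $\log n$ through $v^2$.

The upper limit in Corollary 1 is mild: $\theta_L=0.05$ permits probabilities up to $1-e^{-20}$. By Theorem 1, any larger $\theta_U<1$ only multiplies the terms in $m$ by $\log(8b)$, an iterated logarithm of $1/(1-\theta_U)$.

Write $\hat G=X\hat\beta$. If the smallest eigenvalue of $X^\intercal X/n_1$ is $s_X>0$, then (6) gives

$$
n_2^{-1}\,\mathsf E\|\hat\beta-\beta_0\|_F^2\le \frac{Cv^2m}{s_Xn_1\theta_L}.
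$$

This is a root-$n_1$ rate for the whole coefficient matrix, with no restriction on $n_2$.

The next corollary treats the case in which a small fraction of the probabilities lie far below the rest.

**Corollary 2.** *Assume A1–A3 in the row model. Suppose the working model is correct with $\theta_L=g(-L)$ and $\theta_U=g(L)$, where $L\ge1$. Suppose also that $\tau(t)\le(t/\theta_0)^\alpha$ for all $t\in(0,1]$, where $\alpha>0$ and $\theta_0\in(0,1]$. Let*

$$
\varrho=\frac{v^2}{a^2\theta_0}\Big\{\frac r{n_1\wedge n_2}+\frac{m\log(2L)}{n_1}\Big\}.
$$

*If $\varrho\le1$ and $p=\theta_0\varrho^{1/(1+\alpha)}$, then $\mathsf E\,d^2(\hat A,A_0)\le Ca^2\varrho^{\alpha/(1+\alpha)}$.*

Here the smallest probability enters only through $\log\log(1/\theta_L)$.

Theorem 1 of MCW accepts a general estimator of the probabilities, whose accuracy is measured by a sequence $c_{n_1,n_2}$. The estimator (3) improves the bound in that setting too.

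**Theorem 2.** *Assume A1–A3 and $\min\theta_{ij}\ge p$. Let $\hat\theta_{ij}>0$ be computed from the indicators and covariates, with $\sum_{i,j}(1/\hat\theta_{ij}-1/\theta_{ij})^2=O_P(c_{n_1,n_2})$. If $\hat w_{ij}=1/\hat\theta_{ij}$ is used in $\tilde Y$, without cross-fitting, then*

$$
d^2(\hat A,A_0)=O_P\Big[v^2\Big\{\frac r{(n_1\wedge n_2)p}+\frac{D_1}{n_1n_2\,p}+\frac{c_{n_1,n_2}}{n_1n_2}\Big\}\Big].
$$

The last term replaces $r\,c_{n_1,n_2}(n_1n_2)^{-1/2}$, times a logarithmic factor, in the rank-dependent bound of MCW.

## 5. Optimality and the Benefits of Covariate Information

We first show that the rates in (6) cannot be improved, even when the probabilities are known. Both theorems in this section concern the row model, and the infima are over all estimators.

**Theorem 3.** *Let $1\le m,r\le n_1/2$, $r\le n_2$, and $\theta_{ij}\equiv\theta_L\le1/2$. Let the errors be independent $\mathcal N(0,\sigma^2)$. There is a design $X\in\mathbb R^{n_1\times m}$ such that, with suprema over all $A_0$ satisfying A2 and $r_{B_0}\le r$,*

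$$
\inf_{\tilde G}\sup\mathsf E\,d^2(\tilde G,G_0)\ge c\min\Big\{a^2,\frac{(a^2+\sigma^2)m}{n_1\theta_L}\Big\},
$$

$$
\inf_{\tilde A}\sup\mathsf E\,d^2(\tilde A,A_0)\ge c\min\Big\{a^2,\frac{a^2+\sigma^2}{\theta_L}\Big(\frac r{n_1\wedge n_2}+\frac m{n_1}\Big)\Big\}.
$$

*If $2m$ divides $n_1$, both bounds hold for the balanced one-way layout with $m$ groups, with $\sigma^2$ in place of $a^2+\sigma^2$.*

The losses of our estimators never exceed $8a^2$. Corollary 1 and Theorem 3 therefore determine both minimax risks, in the worst case over designs, up to absolute constants. This includes their dependence on $a$ and $\sigma$.

When $n_1\gg n_2$, the covariate effect is estimated much more accurately than the matrix. The next theorem shows that this gain requires a model for the missingness.

**Theorem 4.** *Let $X$ be any design whose column space contains $\mathbf 1$, and put $\mu=n_1\max_i(P_X)_{ii}$. Let $1\le r\le n_2$ and $\theta_L\le1/4$. Assume A3, and fix any error law satisfying A1, possibly degenerate at zero. Then*

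$$
\inf_{\tilde G}\sup\mathsf E\,d^2(\tilde G,G_0)\ge\frac{ca^2}\mu\min\Big\{1,\frac r{n_2\theta_L}\Big\},
$$

*where the supremum is over all $A_0$ satisfying A2 and $r_{B_0}\le r$, and all arrays with $\theta_{ij}\in\{\theta_L,1/2\}$.*

The design condition of MCW makes $\mu$ bounded. If the rows $x_i$ of $X$ are distinct, every array in Theorem 4 has the form $\theta_j(x_i)$, so the data are still missing at random. Now let $n_1\to\infty$ with $\mu$ bounded and the other parameters fixed. Under the logistic model, the MSE for $X\beta_0$ is $O(1/n_1)$. Without a model, no estimator of $X\beta_0$ has worst-case MSE tending to zero.

## 6. Concluding Remarks

Under logistic missingness, the matrix and its covariate effect can be estimated at the same minimax rates as under known uniform sampling at level $\theta_L$. The slow rate in MCW is therefore not intrinsic to the problem.

The procedure is iterative, whereas that of MCW needs one singular value decomposition. It also takes $a$, $\sigma$, $p$, and the limits $\theta_L,\theta_U$ as inputs, and we have not studied it numerically. We do not claim that the term in $D_2$ is optimal when $D_2\gg D_1$, or that the factor $\log(2L)$ in Corollary 2 is necessary.

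## Supplementary Material

### S1. Accuracy of the Weights

Put $u_{ij}=\theta_{ij}\hat w_{ij}$ and

$$
\chi=\sum_{(i,j):\,\theta_{ij}\ge p}\frac{(u_{ij}-1)^2}{u_{ij}+1}.
$$

**Lemma S1.** *Under A3, $\mathsf E\chi\le32\{K+4D_2\log(8b)\}/p$.*

Step 2 below is a standard type of comparison between excess risk and a Hellinger-type divergence (see Grünwald and Mehta 2020). Step 3 is Catoni's localization argument; see also Zhang (2006).

*Proof. Step 1: a single entry.* Drop the subscripts. Let $\theta'=g(h)\in[\theta_L,\theta_U]$, and define

$$
s=\theta+p(1-\theta),\qquad \rho=\theta/s,
$$

with $s',\rho'$ defined likewise from $\theta'$. Then $\ell(\omega,h)=-\omega\log\rho'-p(1-\omega)\log(1-\rho')$. Set

$$
f=\ell(\omega,h)-\ell\{\omega,g^{-1}(\theta)\},\qquad q=\mathsf Ef,\qquad \psi=1-\mathsf Ee^{-f/2}.
$$

The function $q$ is convex in $h$. Since $\theta=s\rho$ and $p(1-\theta)=s(1-\rho)$, we have $q=s\,\mathrm{kl}(\rho,\rho')$. The identity $\mathrm{kl}(\theta,\theta')=\mathrm{kl}(s,s')+s\,\mathrm{kl}(\rho,\rho')$ gives

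$$
0\le q\le\mathrm{kl}(\theta,\theta').\tag{S1}
$$

For $t\in\{1/2,1\}$, the inequality $x^p\le1-p+px$ yields

$$
\mathsf Ee^{-tf}=\theta\Big(\frac{\rho'}\rho\Big)^t+(1-\theta)\Big(\frac{1-\rho'}{1-\rho}\Big)^{pt}\le1-s+s\{\rho^{1-t}\rho'^{\,t}+(1-\rho)^{1-t}(1-\rho')^t\}.
$$

Taking $t=1$ shows that $\mathsf Ee^{-f}\le1$. Taking $t=1/2$ shows that

$$
\psi\ge\frac s2\big(\sqrt{1-\rho}-\sqrt{1-\rho'}\big)^2\ge\frac{s(\rho-\rho')^2}{4(2-\rho-\rho')}\ge\frac{p(\theta-\theta')^2}{4s'(s+s')}.
$$

The last step uses $\rho-\rho'=p(\theta-\theta')/(ss')$ and $2-\rho-\rho'\le p/s+p/s'$.

Suppose $\theta\ge p$, and put $u=\theta/(\theta'\vee p)$. Then $s\le2\theta$, $s'\le2(\theta'\vee p)$, and $|\theta-(\theta'\vee p)|\le|\theta-\theta'|$. Hence

$$
\psi\ge\frac p{16}\,\frac{(u-1)^2}{u+1}.\tag{S2}
$$

*Step 2: comparison of $q$ and $\psi$.* We have $\ell(1,h)\le\log(1+p/\theta_L)\le b$ and $\ell(0,h)\le p\log[1/\{p(1-\theta_U)\}]\le b$. As $\ell\ge0$, it follows that $f\le b$ for every $\theta\in(0,1)$.

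For all real $x$,

$$
e^{-x}-1+x\le(1+x_+)(1-e^{-x})^2.
$$

For $x\le0$, this follows from $z-1-\log z\le(z-1)^2/2$ for $z\ge1$. For $x>0$, the bound $e^{-x}\le1/(1+x)$ shows that $x^2/(1+x)$ lies between the two sides.

Apply this inequality with $x=f/2$. Since $\mathsf Ee^{-f}\le1$, we have $\mathsf E(1-e^{-f/2})^2\le2\psi$. Thus $q/2\le\psi+(2+b)\psi$, and because $b\ge1$,

$$
q\le8b\,\psi.\tag{S3}
$$

*Step 3: localization.* Let $Q(H)$ and $\Psi(H)$ be the sums of $q$ and $\psi$ over all entries. Fix $k$, and let $F(H)$ be the sum of $f$ over $I_k$. Averaging over the coins and the indicators gives

$$
\mathsf EF=Q/2,\qquad \mathsf Ee^{-F/2}=\prod_{i,j}(1-\psi_{ij}/2)\le e^{-\Psi/2}.
$$

The density (1) is proportional to $e^{-F/2}$. By Jensen's inequality,

$$
\frac14\mathsf E\Psi(H^{(k)})\le\mathsf E\log\int_{\mathcal H}e^{\Psi/4-F/2}\,dH-\mathsf E\log\int_{\mathcal H}e^{-F/2}\,dH.
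$$

Write $J(t)=\int_{\mathcal H}e^{-tQ}dH$ and $\delta=1/(8b)$. By concavity of the logarithm and (S3), the first expectation is at most $\log\int_{\mathcal H} e^{-\Psi/4}dH\le\log J(\delta/4)$. The map $F\mapsto\log\int e^{-F/2}$ is convex, so the second expectation is at least $\log J(1/4)$.

By (S1), some $H_*\in\mathcal H$ has $Q(H_*)\le K$. Restrict the integral $J(1/4)$ to $(1-\delta)H_*+\delta\mathcal H\subset\mathcal H$ and use the convexity of $Q$. This gives

$$
J(1/4)\ge\delta^{D_2}e^{-K/4}J(\delta/4).
$$

Therefore $\mathsf E\Psi(H^{(k)})\le K+4D_2\log(8b)$. Finally, (S2) and $\psi\ge0$ give $\chi\le16\{\Psi(H^{(1)})+\Psi(H^{(2)})\}/p$. ∎

### S2. Control of the Noise

The spectral norm of a sparse noise matrix can be inflated by a few rows and columns. We therefore work with

$$
\Phi_\lambda(M)=\sup_{\|V\|_\infty\le1}\{\langle M,V\rangle-\lambda\|V\|_*\},\qquad\lambda\ge0.
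$$

This function is nonnegative, even and convex in $M$, and nonincreasing in $\lambda$. It vanishes when $\|M\|\le\lambda$. For $t>0$, it also satisfies

$$
\Phi_\lambda(M)\le\|M\|_1,\qquad\Phi_{t\lambda}(tM)=t\Phi_\lambda(M),\qquad\Phi_{\lambda+\lambda'}(M+M')\le\Phi_\lambda(M)+\Phi_{\lambda'}(M').\tag{S4}
$$

Removing rows and columns of high degree is an idea of Feige and Ofek (2005), used in matrix completion by Keshavan, Montanari, and Oh (2010). Here it occurs only in the proof, through the following result.

**Theorem** (Le, Levina, and Vershynin 2017, Theorem 2.1). *Let $T$ be the adjacency matrix of a graph on $n$ vertices with independent edges of probabilities $p_{ij}$, and put $\kappa=n\max p_{ij}$. For $t\ge1$, the following holds with probability at least $1-n^{-t}$. Take any set of at most $10n/\kappa$ vertices and reduce the weights of the edges incident to them in any way. If the resulting graph has adjacency matrix $T'$ and maximal degree $\kappa'$, then $\|T'-\mathsf ET\|\le Ct^{3/2}(\sqrt\kappa+\sqrt{\kappa'})$.*

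**Lemma S2.** *Let $M\in\mathbb R^{n_1\times n_2}$ have independent $\mathrm{Bernoulli}(q)$ entries, and put $\kappa=nq>0$. For an absolute constant $C_1$,*

$$
\mathsf E\,\Phi_{C_1\sqrt\kappa}(M-\mathsf EM)\le C_1n/\kappa^3.
$$

*Proof.* If $\kappa\le1$, use $\mathsf E\|M-\mathsf EM\|_1\le2n_1n_2q\le n\kappa$.

Let $\kappa>1$, and view $M$ as a bipartite graph on $n$ vertices. Call a vertex heavy if its degree exceeds $8\kappa$. Obtain $M'$ by deleting all edges at heavy vertices.

A binomial variable with mean at most $\kappa$ exceeds $x$ with probability at most $e^{2\kappa-x}$. So a vertex is heavy with probability at most $e^{-6\kappa}$. Given that a specified incident edge is present, it is heavy with probability at most $e^{-5\kappa}$. Hence $\mathsf E\|M-M'\|_1\le n\kappa e^{-5\kappa}$. By Markov's inequality, there are more than $10n/\kappa$ heavy vertices with probability at most $\kappa e^{-6\kappa}$.

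The cited theorem with $t=8$ now gives $\|M'-\mathsf EM\|\le C_1\sqrt\kappa$ outside an event of probability at most $n^{-8}+\kappa e^{-6\kappa}\le C\kappa^{-8}$. Outside this event, (S4) gives $\Phi_{C_1\sqrt\kappa}(M-\mathsf EM)\le\|M-M'\|_1$. Since $\mathsf E\|M-\mathsf EM\|_1^2\le C(n\kappa)^2$, the event itself contributes at most $Cn\kappa\cdot\kappa^{-4}$ by the Cauchy–Schwarz inequality. Enlarging $C_1$ completes the proof. ∎

**Lemma S3.** *Let all the variables $W_{ij},Y_{ij}$ be mutually independent, with $0\le W_{ij}\le1/p$, $\mathsf EW_{ij}\le2$, and $\mathsf EY_{ij}^4\le v^4$. Put $\xi=(W_{ij}Y_{ij})$. For an absolute constant $C_2$ and all $\lambda\ge C_2v\sqrt{n/p}$,*

$$
\mathsf E\,\Phi_\lambda(\xi-\mathsf E\xi)\le Cvn/p.
$$

*Proof.* If $np<1$, use $\mathsf E\|\xi-\mathsf E\xi\|_1\le4vn_1n_2\le vn/p$.

Assume $np\ge1$. Let $\eta$ be a matrix of independent random signs, and let $\circ$ denote the entrywise product. Symmetrization and (S4) give

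$$
\mathsf E\Phi_\lambda(\xi-\mathsf E\xi)\le2\,\mathsf E\Phi_{\lambda/2}(\eta\circ|\xi|).
$$

Let $k_0\ge0$ be the largest integer with $8^{k_0}\le np$. Write

$$
|\xi|=\sum_{k=0}^{k_0}t_kU^{(k)}+\xi^{\rm tail},\qquad t_k=2^{k+5}v/p.
$$

The term $k=0$ retains the entries with $|Y_{ij}|\le v$. The term $k\ge1$ retains those with $2^{k-1}v<|Y_{ij}|\le2^kv$, and $\xi^{\rm tail}$ retains the rest. The fourth-moment bound gives

$$
\mathsf E\|\xi^{\rm tail}\|_1\le2v\,8^{-k_0}n_1n_2\le4vn/p,\qquad 0\le U^{(k)}_{ij}\le1,\qquad\mathsf EU^{(k)}_{ij}\le p16^{-k}\le p6^{-k}.
$$

If $\varphi$ is convex on $\mathbb R$, then $\bar\varphi(x)=\{\varphi(x)+\varphi(-x)\}/2$ is convex and nondecreasing on $[0,1]$. Thus

$$
\mathsf E\bar\varphi(U^{(k)}_{ij})\le\bar\varphi(0)+p6^{-k}\{\bar\varphi(1)-\bar\varphi(0)\}.
$$

We may therefore replace the entries of $U^{(k)}$, one at a time, by independent $\mathrm{Bernoulli}(p6^{-k})$ variables without decreasing the expectation of any convex function of $\eta\circ U^{(k)}$.

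After this replacement, the signed matrix is $M^+-M^-$, where each of $M^\pm$ has independent $\mathrm{Bernoulli}(p6^{-k}/2)$ entries. These two matrices have the same mean. Put $\kappa_k=np6^{-k}/2$, which is at least $(4/3)^k/2$ for $k\le k_0$. Lemma S2 and (S4) give

$$
\mathsf E\Phi_{2C_1\sqrt{\kappa_k}}(\eta\circ U^{(k)})\le2C_1n\kappa_k^{-3}.
$$

The result follows by summing with (S4), because

$$
\sum_kt_k\sqrt{\kappa_k}\le Cv\sqrt{\frac np}\sum_k\Big(\frac23\Big)^{k/2},\qquad\sum_kt_kn\kappa_k^{-3}\le\frac{Cvn}p\sum_k\Big(\frac{27}{32}\Big)^k.\qquad∎
$$

### S3. Proofs of the Upper Bounds

The next lemma adapts the argument of Koltchinskii, Lounici, and Tsybakov (2011) to errors measured in three different ways.

**Lemma S4.** *Assume A2, and let $\tilde Y-A_0=\Xi+R+S$ be any decomposition. Then*

$$
\|\hat G-G_0\|_F^2\le2\|\mathcal P\Xi\|_F^2+2\|R\|_F^2+4a\|S\|_1,
$$

*and, for every $B\in\mathcal B$,*

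$$
\|\hat B-B_0\|_F^2\le\|B-B_0\|_F^2+\min\{4\lambda\|B\|_*,16\lambda^2r_B\}+2\|R\|_F^2+4a\{\Phi_\lambda(\Xi)+\|S\|_1\}.
$$

*Proof.* Put $V=\hat G-G_0$, so that $V\in\mathcal M$ and $\|V\|_\infty\le2a$. Optimality gives $\langle\hat G-\tilde Y,V\rangle\le0$. Since $\langle B_0,V\rangle=0$,

$$
\|V\|_F^2\le\langle\tilde Y-A_0,V\rangle\le(\|\mathcal P\Xi\|_F+\|R\|_F)\|V\|_F+2a\|S\|_1.
$$

The first claim follows from $2xy\le x^2+y^2$.

Now put $V=\hat B-B$, so that $V\in\mathcal M^\perp$ and $\|V\|_\infty\le2a$. Optimality gives $\langle\hat B-\tilde Y,V\rangle\le\lambda(\|B\|_*-\|\hat B\|_*)$. Also $\langle G_0,V\rangle=0$ and $\langle\Xi,V\rangle\le\lambda\|V\|_*+2a\Phi_\lambda(\Xi)$. With $T=\|V\|_*+\|B\|_*-\|\hat B\|_*$, we obtain

$$
\begin{aligned}
\|\hat B-B_0\|_F^2+\|V\|_F^2-\|B-B_0\|_F^2&=2\langle\hat B-B_0,V\rangle\\
&\le2\lambda T+2\|R\|_F\|V\|_F+4a\{\Phi_\lambda(\Xi)+\|S\|_1\}.
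\end{aligned}
$$

The triangle inequality gives $T\le2\|B\|_*$. For a second bound, project $V$ on the left and right onto the orthogonal complements of the column and row spaces of $B$, and call the result $V_2$. Then $V_1=V-V_2$ has rank at most $2r_B$, and $\|B+V_2\|_*=\|B\|_*+\|V_2\|_*$. Hence $T\le2\|V_1\|_*\le2\sqrt{2r_B}\,\|V\|_F$.

Insert either bound for $T$, and use $2x\|V\|_F\le x^2+\|V\|_F^2$. ∎

**Proof of Theorem 1.** Suppressing subscripts, define entrywise

$$
\Xi=1\{u\le2\}(\tilde Y-uA_0),\qquad R=1\{u\le2\}(u-1)A_0,\qquad S=1\{u>2\}(\tilde Y-A_0).
$$

These sum to $\tilde Y-A_0$. Let $\mathcal F_k$ be generated by the folds, the indicators in $I_{3-k}$, and $H^{(3-k)}$. Given $\mathcal F_k$, the weights on $I_k$ are fixed, while the variables $\omega_{ij},Y_{ij}$ on $I_k$ are independent with their original laws.

*The term $R$.* If $\theta_{ij}<p$, then $0\le u_{ij}<1$. For the other entries contributing to $R$, we have $u_{ij}+1\le3$. Since $\|A_0\|_\infty\le2a$,

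$$
\|R\|_F^2\le4a^2\{3\chi+n_1n_2\tau(p)\}.
$$

*The term $S$.* If $u_{ij}>2$, then $\theta_{ij}\ge p$ and $u_{ij}\le6(u_{ij}-1)^2/(u_{ij}+1)$. For such an entry in $I_k$,

$$
\mathsf E(|S_{ij}|\mid\mathcal F_k)\le u_{ij}v+2a\le\tfrac32u_{ij}v.
$$

Hence $\mathsf E\|S\|_1\le9v\,\mathsf E\chi$. Together with Lemma S1, these bounds give

$$
\mathsf E\|R\|_F^2+a\,\mathsf E\|S\|_1\le Cn_1n_2\Delta(p).
$$

*The term $\Xi$.* Let $\Xi^{(k)}$ be the restriction of $\Xi$ to $I_k$. Given $\mathcal F_k$, it has the form $\xi-\mathsf E\xi$ of Lemma S3, with

$$
W_{ij}=1\{(i,j)\in I_k,\ u_{ij}\le2\}\,\hat w_{ij}\omega_{ij}.
$$

Taking $C_0=2C_2$ and using (S4), we get $\mathsf E\Phi_\lambda(\Xi)\le Cvn/p$.

The entries of $\Xi^{(k)}$ are conditionally independent and centered, with variances at most $2v^2/p$. The projection $\mathcal P$ has trace $D_1$, so $\mathsf E\|\mathcal P\Xi^{(k)}\|_F^2\le2v^2D_1/p$. Thus $\mathsf E\|\mathcal P\Xi\|_F^2\le8v^2D_1/p$.

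Lemma S4 now gives (4) and (5). The last assertion holds because $\hat G-G_0\in\mathcal M$ and $\hat B-B_0\in\mathcal M^\perp$. ∎

**Proof of Corollaries 1 and 2.** Take $B=B_0$ in (5). Use $K=0$, $n/(n_1n_2)\le2/(n_1\wedge n_2)$, and the dimension bounds of Section 2. In Corollary 1, $\tau(p)=0$ and $b=2+\log2$. In Corollary 2, $b\le5L$, so the risk is at most $Ca^2\{\varrho\theta_0/p+(p/\theta_0)^\alpha\}$. Substitute the stated value of $p$. ∎

**Proof of Theorem 2.** Apply Lemma S4 with $B=B_0$, $S=0$, and

$$
\Xi_{ij}=\omega_{ij}Y_{ij}/\theta_{ij}-A_{0,ij},\qquad R_{ij}=\omega_{ij}Y_{ij}(1/\hat\theta_{ij}-1/\theta_{ij}).
$$

Lemma S3 with $W_{ij}=\omega_{ij}/\theta_{ij}$ gives $\mathsf E\Phi_\lambda(\Xi)\le Cvn/p$. As above, $\mathsf E\|\mathcal P\Xi\|_F^2\le v^2D_1/p$. Given the indicators, the expectation of $\|R\|_F^2$ is at most $v^2\sum(1/\hat\theta_{ij}-1/\theta_{ij})^2$. Markov's inequality, applied conditionally to this last term, completes the proof. ∎

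### S4. Proofs of the Lower Bounds

We use Assouad's method and the method of two priors (see Tsybakov 2009, Chapter 2).

**Proof of Theorem 3.** Let $T_1,\dots,T_N$ be matrices with disjoint supports of a common size $s$, called blocks, and with entries $\pm1$ on their supports. For $0<t\le a$, consider $A^\zeta=t\sum_l\zeta_lT_l$ with $\zeta\in\{-1,1\}^N$.

Changing one sign gives two laws $P_+,P_-$ of the data with Hellinger affinity $(1-z)^s$, where

$$
z=\theta_L\{1-e^{-t^2/(2\sigma^2)}\}\le\min\Big\{\frac12,\frac{2\theta_Lt^2}{t^2+\sigma^2}\Big\}.
$$

If $sz\le2$, the affinity is at least $e^{-4}$, and so $\int\min(dP_+,dP_-)\ge e^{-8}/2$. For any estimator $\tilde A$,

$$
\|\tilde A-A^\zeta\|_F^2\ge s\sum_l\big(\langle\tilde A,T_l\rangle/s-t\zeta_l\big)^2.
$$

Average over $\zeta$ and use $(x-t)^2+(x+t)^2\ge2t^2$. This gives

$$
\max_\zeta\mathsf E\,d^2(\tilde A,A^\zeta)\ge c\,t^2\,\frac{Ns}{n_1n_2}.\tag{S5}
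$$

Take $t=a$ and put $s_0=(a^2+\sigma^2)/(a^2\theta_L)\ge2$. Then (S5) holds whenever $s\le s_0$. Let $s_1$ be the largest even integer not exceeding $\min(s_0,n_1/m)$. Let the $k$th column of $X$ be the indicator of rows $(k-1)s_1+1,\dots,ks_1$. Rows $2i-1$ and $2i$ of $X$ are then equal. We use three families of blocks.

1. Each block is one of these $m$ row groups within one column, with all signs positive. Then $G_0=A^\zeta$ and $B_0=0$. The blocks cover a fraction at least $\frac12\min(1,ms_0/n_1)$ of the matrix.

2. Starting at row 1, form $r$ consecutive row groups whose size is the largest even integer not exceeding $\min(s_0,n_1/r)$. Each block is one group within one column, with sign $(-1)^i$ in row $i$. The fraction covered is at least $\frac12\min(1,rs_0/n_1)$.

3. Form $r$ disjoint column groups of size $\lfloor\min(s_0/2,n_2/r)\rfloor$. Each block is a pair of rows $\{2i-1,2i\}$ within one column group, with sign $+1$ in the first row and $-1$ in the second. The fraction covered is at least $\frac16\min(1,rs_0/n_2)$.

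In the second and third families, $X^\intercal A^\zeta=0$ and $A^\zeta$ has rank at most $r$. All three families therefore belong to the stated class. By (S5), the first gives the bound for $G_0$, and the largest of the three gives the bound for $A_0$.

For the balanced layout, take $s_1=n_1/m$. In the first family use $t^2=\min\{a^2,\sigma^2m/(n_1\theta_L)\}$, which again gives $sz\le2$. The other two families are unchanged. ∎

**Proof of Theorem 4.** Put $s=\lfloor\min(1/\theta_L,n_2/r)\rfloor\ge1$ and $t=a/(2\sqrt\mu)$. Choose disjoint column groups $J_1,\dots,J_r$ of size $s$. For signs $\zeta_{il}$, set $A_{0,ij}=t\zeta_{il}$ when $j\in J_l$. In all other columns, set $A_{0,ij}=0$ and $\theta_{ij}=\theta_L$.

Then $r_{B_0}\le r_{A_0}\le r$. The Cauchy–Schwarz inequality gives $\|P_XA_0\|_\infty\le\sqrt\mu\,t=a/2$. As $\mu\ge1$, Condition A2 holds.

Consider the signed measure

$$
\nu_1=\frac1{1-2\theta_L}\,\delta_{\theta_L}-\frac{2\theta_L}{1-2\theta_L}\,\delta_{1/2}.
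$$

It has total mass one and first moment zero. Its $s$-fold product $\nu$ has total mass one and total variation

$$
\Lambda=\Big(\frac{1+2\theta_L}{1-2\theta_L}\Big)^s\le(1+8\theta_L)^s\le e^8.
$$

Define two priors $\Pi_+$ and $\Pi_-$ as follows. Independently for each $(i,l)$, draw $\vartheta=(\theta_{ij})_{j\in J_l}$ from $|\nu|/\Lambda$. Under $\Pi_\pm$, set $\zeta_{il}=\pm\operatorname{sign}\nu(\vartheta)$. Then $\mathsf E_\pm\zeta_{il}=\pm1/\Lambda$.

The observation pattern in the block $\{i\}\times J_l$ has the same law under both priors. For a nonzero pattern $w\in\{0,1\}^s$,

$$
\mathsf P_+(\omega=w,\zeta_{il}=1)-\mathsf P_+(\omega=w,\zeta_{il}=-1)=\frac1\Lambda\prod_{j=1}^s\int x^{w_j}(1-x)^{1-w_j}\,\nu_1(dx)=0,
$$

because every factor with $w_j=1$ vanishes. So, given any nonzero pattern, $\zeta_{il}$ is a fair sign under both priors. When the pattern is zero, no response in the block is observed. The blocks are independent, and hence the data have the same law under $\Pi_+$ and $\Pi_-$.

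Let $\tilde m_j$ and $m_j$ be the means of column $j$ of $\tilde G$ and $G_0$. Since $P_X\mathbf 1=\mathbf 1$, $m_j$ is also the mean of column $j$ of $A_0$. Thus $\mathsf E_\pm m_j=\pm t/\Lambda$ for $j\in\bigcup_lJ_l$. We may assume the risk is finite, and then $\mathsf E_+\tilde m_j=\mathsf E_-\tilde m_j$. Jensen's inequality gives

$$
\tfrac12\{\mathsf E_+(\tilde m_j-m_j)^2+\mathsf E_-(\tilde m_j-m_j)^2\}\ge t^2/\Lambda^2.
$$

Finally, $d^2(\tilde G,G_0)\ge n_2^{-1}\sum_j(\tilde m_j-m_j)^2$ and $rs/n_2\ge\frac12\min\{1,r/(n_2\theta_L)\}$. ∎
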